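# Minimax Rates for the Common and Task-Specific Components of High-Dimensional Multitask Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $M$ linear support vector machines (SVMs) with $p$ features and about $n$ observations each, and let $N=Mn$. At most $s$ features are active, and at most $s_\alpha$ of them have coefficients that vary across tasks. Peng, Wang, Liu and Lian (2026) bounded the error of a smoothed estimator at the order $\sqrt{s\{M+\log(p\vee N)\}/N}$ when $sM=o(n)$, and left component-specific rates open. We first show that a retuned estimator with the original hinge loss attains the minimax rate for the whole parameter. We then determine the minimax rate for the common component. If the conditional density of the margin has $\nu$ bounded derivatives, this rate is
$$
\sqrt{\frac{s\log(ep/s)}{N}}+\left(\frac{s_\alpha+1}{n\log n}\right)^{(\nu+1)/2}.
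$$
The upper and lower bounds match up to constants when $M$ is polynomial in $n$ and $s\log(pN)\le n^{1-\kappa}$ for some $\kappa>0$. Both supports are unknown, and no signal-strength condition is needed. For $M\gtrsim s\log(ep/s)$ we also obtain the minimax rates for the intercepts and the deviations.

*Key words and phrases:* Generalized jackknife, heterogeneous data, incidental parameters, minimax rate, multitask learning, support vector machine.

## 1. Introduction

The linear SVM of Cortes and Vapnik (1995) is often fitted for its coefficients as well as its predictions. Koo et al. (2008) developed the theory of these coefficients in fixed dimension, and Peng, Wang and Wu (2016) treated the $\ell_1$-penalized version. For Lipschitz losses, including the hinge loss, Alquier et al. (2019) and Dedieu (2019) obtained sparse rates of the kind known for least squares (Lounici et al., 2011; Bellec et al., 2018).

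With several related tasks, each coefficient vector can be written as a sparse common part plus a row-sparse deviation. Cai et al. (2022) analyzed this model for smooth losses. Li and Li (2026) give minimax rates for the whole coefficient matrix in a related Gaussian regression model. The closest work is Peng et al. (2026), who treat a convolution-smoothed hinge loss with bandwidth $h$. When the largest coefficient of each task is of constant order, their Theorem 1 states that the intercepts $\mathbf b$, common component $\boldsymbol\mu$ and deviation matrix $\mathbf A$ satisfy
$$
\frac{\|\widehat{\mathbf b}-\mathbf b^*\|}{\sqrt M}+\|\widehat{\boldsymbol\mu}-\boldsymbol\mu^*\|+\frac{\|\widehat{\mathbf A}-\mathbf A^*\|_F}{\sqrt M}\lesssim\sqrt{\frac{s\{M+\log(p\vee N)\}}{N}}+\sqrt s\,h^2, \tag{1.1}
$$
provided $s\{M+\log(p\vee N)\}=o(n)$. The right side is never below $\sqrt{s/n}$, however many tasks share $\boldsymbol\mu^*$. Their Remark 2 leaves component-specific rates open.

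Estimating $\boldsymbol\mu^*$ is an incidental parameter problem (Neyman and Scott, 1948). In smooth panel models, the resulting bias can be reduced by the jackknife (Hahn and Newey, 2004; Dhaene and Jochmans, 2015) or by higher-order orthogonalization (Bonhomme et al., 2024). For the nonsmooth quantile loss, Galvao et al. (2020) obtain the pooled rate when $M\log^2n=o(n)$. Arellano et al. (2026) and Chiang and Wu (2026) characterize and correct the leading bias. These results concern a fixed number of coefficients per unit, with known roles. Here the number of incidental parameters per task may be nearly $n$, and their positions among the $p$ features are unknown.

This paper makes three contributions. Write
$$
L=s\log(ep/s),\qquad d=s_\alpha+1,\qquad \Delta_n=\{d/(n\log n)\}^{(\nu+1)/2}.
$$
First, we improve (1.1) to $\sqrt{(L+dM)/N}$ without smoothing. This step adapts established techniques for Lipschitz losses. Second, and mainly, we construct estimators of $\boldsymbol\mu^*$ and $\mathbf b^*$ whose errors can be smaller than this joint rate by a power of $n$. Third, we prove lower bounds that match, including the dependence on $d$ and the logarithm. Under the conditions of Corollary 1, the minimax rates are as follows.

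| Loss | Minimax rate | Extra restriction |
|---|---|---|
| Left side of (1.1) | $\sqrt{L/N}+\sqrt{d/n}$ | none |
| $\Vert\widehat{\boldsymbol\mu}-\boldsymbol\mu^*\Vert$ | $\sqrt{L/N}+\Delta_n$ | none |
| $M^{-1/2}\Vert\widehat{\mathbf b}-\mathbf b^*\Vert$ | $n^{-1/2}+\Delta_n$ | $M\gtrsim L$ |
| $M^{-1/2}\Vert\widehat{\mathbf A}-\mathbf A^*\Vert_F$ | $\sqrt{s_\alpha/n}$ | $s_\alpha M\gtrsim L$ |

Several ingredients come from earlier work. Repeated Newton-type refinement of an SVM appears in Wang et al. (2019). Combining several subsample sizes is the generalized jackknife (Schucany et al., 1971; Jiao and Han, 2020). Powers of $d/n$ govern the estimation of smooth functionals (Koltchinskii and Zhilova, 2021), and logarithmic gains from polynomials of logarithmic degree go back to Lepski et al. (1999). Our support selection follows the comparison principle of Goldenshluger and Lepski (2011). Oscillating perturbations are standard in deconvolution lower bounds (Fan, 1991).

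### 1.1 Organization and Notations

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material at the end. The paper contains no numerical study.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a random vector, the latter is the supremum over unit linear forms. An *array* is a tuple $u=(u_1,\dots,u_M)$ of vectors, one for each task. Put
$$
\langle u,v\rangle=\frac1M\sum_m u_m^\top v_m,\qquad |u|_r=\Big(\frac1M\sum_m\|u_m\|^r\Big)^{1/r},\qquad |u|_\infty=\max_m\|u_m\|.
$$
Positive constants $c,C$ may change between occurrences. They depend only on the fixed constants $K,c_0,\Gamma,\nu,\kappa$ introduced below.

## 2. Multitask SVM without Smoothing

### 2.1 Problem Formulation

Task $m$ provides $n_m$ independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$, and the tasks are independent. Let $N=\sum_m n_m$ and $n=N/M$. Write $z=y(1,x^\top)^\top$, with coordinates $0,\dots,p$. The target $\theta_m^*$ minimizes $R_m(\theta)=E_m(1-z^\top\theta)_+$.

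Every array decomposes uniquely as $\theta_m=(b_m,\boldsymbol\mu+\boldsymbol\alpha_m)$ with $\sum_m\boldsymbol\alpha_m=0$. With $\mathbf A=(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_M)$,
$$
|\theta|_2^2=M^{-1}\|\mathbf b\|^2+\|\boldsymbol\mu\|^2+M^{-1}\|\mathbf A\|_F^2. \tag{2.1}
$$
Thus $|\widehat\theta-\theta^*|_2$ is equivalent to the loss in (1.1). Let $S_\mu$ be the support of $\boldsymbol\mu^*$ and $S_\alpha$ the row support of $\mathbf A^*$. Let $\|\mathbf A\|_{2,1}$ be the sum of the Euclidean norms of the rows.

For a closed convex set $\Theta\subseteq\mathbb R^{p+1}$ and tuning constants $\Gamma,\ell$, define
$$
\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta^M}\Big\{\frac1N\sum_{m,i}(1-z_{mi}^\top\theta_m)_++\Gamma\,\Omega(\theta)\Big\},\qquad
\Omega(\theta)=\sqrt{\frac\ell N}\|\boldsymbol\mu\|_1+\sqrt{\frac{M+\ell}{MN}}\|\mathbf A\|_{2,1}. \tag{2.2}
$$
The ratio of the two penalty levels is $(M^{-1}+\ell^{-1})^{1/2}$. Peng et al. (2026) use $M^{-1/2}$, which shrinks $\boldsymbol\mu$ more heavily when $M\gg\ell$.

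### 2.2 Jackknifed Newton Refinement

Fix an integer $\nu\ge1$, a constant $K\geq1$ and $\kappa\in(0,1)$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function that vanishes on $(-\infty,1/2]$ and equals one on $[3/4,\infty)$. For each integer $k\geq1$, define weights $c_{kl}$ through the Bernstein polynomial
$$
B_k(x)=\sum_{j=0}^{2k}\chi\Big(\frac j{2k}\Big)\binom{2k}jx^j(1-x)^{2k-j}=\sum_{l=k+1}^{2k}c_{kl}x^l. \tag{2.3}
$$
Set
$$
\rho=n^{-\kappa/4},\quad q=\lceil4(\nu+1)/\kappa\rceil,\quad k_1=\dots=k_{q-1}=2\nu^q,\quad k_q=\lceil\kappa(\log n)/100\rceil.
$$
We take $n$ large enough that $k_q\ge2\nu^q+2$. Let $n_0$ be the largest multiple of $\operatorname{lcm}(1,\dots,2k_q)$ not exceeding $\min_m n_m/(q+3)$. This least common multiple is at most $9^{k_q}=o(n)$ (Hanson, 1972), so $n_0\asymp n$ for balanced tasks. From every task take $q+3$ disjoint folds of size $n_0$, numbered $-1,0,\dots,q+1$.

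**Step 1 (pilots).** On fold $-1$ of task $m$, compute the single-task version $\widetilde\theta_m$ of (2.2), with $\Theta=\{\|\theta\|\le K\}$, $\ell=4\log(pN)$ and $\Gamma$ as in Theorem 1. On fold $0$, compute
$$
\widehat H_m=\frac1{2\rho n_0}\sum_i\mathbf 1\{|1-z_{mi}^\top\widetilde\theta_m|\le\rho\}\,z_{mi}z_{mi}^\top.
$$

**Step 2 (Newton paths).** A *model* is a pair $T=(I,J)$ with $0\in J\subseteq I\subseteq\{0,\dots,p\}$. Here $I$ lists the active coordinates and $J$ the task-specific ones. Let $W_m$ be the pseudoinverse of $(\widehat H_m)_{II}$, padded with zeros. Let $\Pi$ replace the coordinates of an array in $I\setminus J$ by their averages over tasks.

For each path $\mathbf l=(l_1,\dots,l_q)$ with $k_t<l_t\le2k_t$, start at $\theta_m^0=(\widetilde\theta_m)_I$ and iterate
$$
\theta^t=\Pi\big(\theta_m^{t-1}-W_m\widehat g_m^{\,t}(\theta_m^{t-1})\big)_{m\le M},\qquad t=1,\dots,q+1.
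$$
Here $\widehat g_m^{\,t}(\theta)$ averages $-z\mathbf 1\{z^\top\theta<1\}$ over the first $k_tn_0/l_t$ observations of fold $t$. For $t=q+1$ it uses the whole fold.

**Step 3 (jackknife).** Put $\check\theta_T=\sum_{\mathbf l}c_{k_1l_1}\cdots c_{k_ql_q}\,\theta^{q+1}$, where $\theta^{q+1}$ is the end of path $\mathbf l$.

**Step 4 (selection).** Let $\mathcal T$ contain the models with $|I|\le s+1$ and $|J|\le d$. Write $T\vee T'=(I\cup I',J\cup J')$. For a seminorm $[\cdot]$, choose
$$
\widehat T\in\operatorname*{argmin}_{T\in\mathcal T}\ \max_{T'\in\mathcal T}\,[\check\theta_{T\vee T'}-\check\theta_T]. \tag{2.4}
$$
With $[\theta]_\mu=\|\boldsymbol\mu\|$, let $\check{\boldsymbol\mu}$ be the common component of $\check\theta_{\widehat T}$. With $[\theta]_b=M^{-1/2}\|\mathbf b\|$, let $\check{\mathbf b}$ be its vector of intercepts.

## 3. Theoretical Analysis

### 3.1 Estimation Error Bounds

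Put $\varepsilon=\sqrt{(s\ell+dM)/N}$.

**Condition 1.** For all $m$ and $j$, $n/K\le n_m\le Kn$, and $\|x_j\|_{\psi_2}\le K$ in task $m$.

**Condition 2.** $|S_\mu\cup S_\alpha|\le s$ and $|S_\alpha|\le s_\alpha$, where $1\le s\le p$ and $0\le s_\alpha\le s$.

**Condition 3.** Every $\theta_m^*$ lies in $\Theta$. Moreover, $R_m(\theta_m^*+u)-R_m(\theta_m^*)\ge c_0\|u\|^2$ whenever $\theta_m^*+u\in\Theta$, $\|u\|\le C_0\sqrt M\varepsilon$ and $\|u\|_1\le C_0\sqrt{Ms}\,\varepsilon$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\ell\ge\log\{ep/(s\delta)\}$, and let $\Gamma$ exceed a constant depending only on $K$. Suppose Conditions 1–3 hold with $C_0=16K\Gamma/c_0$. For any $M\ge1$, with probability at least $1-\delta$, every solution of (2.2) satisfies*
$$
|\widehat\theta-\theta^*|_2\le\frac{9K\Gamma}{c_0}\sqrt{\frac{s\ell+(s_\alpha+1)M}N}.
$$

**Remark 1.** Take $\Theta=\mathbb R^{p+1}$, $\ell\asymp\log(p\vee N)$, $s=|S_\mu\cup S_\alpha|$ and $M\ge2$. Then our Condition 3 follows from Condition 3 of Peng et al. (2026) with $\lambda_g=M^{-1/2}$, which bounds the Hessians below on a cone intersected with a ball.

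To see this, take $m$ and $u$ as in Condition 3 and set $\tau=C_0\varepsilon/\sqrt s$. Perturb the common part by $\tau\mathbf 1_{S_\mu}$ and each other task's deviation by $\tau\mathbf 1_{S_\alpha}$. Choose the intercept and deviation of task $m$ so that its total perturbation is $u$. The left side of their cone inequality is at most $\tau(2|S_\mu|+|S_\alpha|)$, and the right side is at least $\tau(3|S_\mu|+2|S_\alpha|)$. The perturbation has norm $O(\varepsilon)$, so it also lies in their ball. Integrating the Hessian along $[0,u]$ gives the growth condition.

Hence, under their assumptions, Theorem 1 replaces $sM$ in (1.1) by $(s_\alpha+1)M$ and removes the smoothing bias.

### 3.2 Component-Specific Rates

**Condition 4.** In every task, with the task index omitted, the following hold.

1. $\|z\|_{\psi_2}\le K$ and $\|\theta^*\|\le K$.
2. There is a vector $a$ with $\|a\|\le K$ and $a^\top\theta^*=1$ such that $\xi=1-z^\top\theta^*$ has a $\nu$ times continuously differentiable density $f(\cdot\mid w)$ given $w=z+\xi a$. It satisfies
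$$
\max_{0\le j\le\nu}\sup_t(1+|t|)|f^{(j)}(t\mid w)|\le\mathcal E(w),\qquad E\,\mathcal E(w)^2\le K^2.
$$
3. The smallest eigenvalue of $H=E\{f(0\mid w)ww^\top\}$ is at least $1/K$.

**Remark 2.** If a slope $\theta_j^*$ is bounded away from zero, one may take $a=\mathbf e_j/\theta_j^*$. Part 2 then concerns the density of $x_j$ given the label and the other features. For $\nu=1$ this is close to the density condition of Peng et al. (2026). It is not implied by their assumptions, since we require a square-integrable envelope and jointly sub-Gaussian features.

Lemma 1 below shows that Condition 4 implies Condition 3 with $\Theta=\{\|\theta\|\le K\}$, for every $C_0$. In that case Theorem 1 places no restriction on $M$.

Let $\mathcal P$ be the class of task distributions satisfying Conditions 1, 2 and 4, for given $n_1,\dots,n_M$.

**Theorem 2.** *Suppose $s\log(pN)\le n^{1-\kappa}$ and $n\ge C$. Let $(pN)^{-1}\le\delta<1/2$ and $L_\delta=L+\log(1/\delta)$. For every member of $\mathcal P$, with probability at least $1-2\delta$,*
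$$
\|\check{\boldsymbol\mu}-\boldsymbol\mu^*\|\le C\Big(\sqrt{\frac{L_\delta}N}+\Delta_n\Big),\qquad
\frac{\|\check{\mathbf b}-\mathbf b^*\|}{\sqrt M}\le C\Big(\sqrt{\frac{L_\delta+M}N}+\Delta_n\Big).
$$

For the lower bounds, put $\Delta_N=\{d/(n\log N)\}^{(\nu+1)/2}$.

**Theorem 3.** *Let $K$ exceed a constant depending only on $\nu$. Suppose $M\ge2$, $2\le s\le p/4$, $s_\alpha<s$, and $L+\log N\le cn$ for a small enough $c$. For any estimator and each of the following inequalities, there is a member of $\mathcal P$ under which that inequality holds with probability at least $1/10$:*
$$
\|\widehat{\boldsymbol\mu}-\boldsymbol\mu^*\|\ge c\Big(\sqrt{\frac LN}+\Delta_N\Big),\quad
\frac{\|\widehat{\mathbf b}-\mathbf b^*\|}{\sqrt M}\ge c\Big(\frac1{\sqrt n}+\Delta_N\Big),\quad
\frac{\|\widehat{\mathbf A}-\mathbf A^*\|_F}{\sqrt M}\ge c\sqrt{\frac{s_\alpha}n}.
$$

Define the minimax rate as the order of the smallest error that can be guaranteed over $\mathcal P$ with probability $0.95$. If $M$ is polynomial in $n$, then $\Delta_N\asymp\Delta_n$, and Theorems 1–3 give the following.

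**Corollary 1.** *Under the assumptions of Theorems 2 and 3, with $M\le n^{1/\kappa}$, the minimax rates are those tabulated in Section 1. In particular, $\boldsymbol\mu^*$ can be estimated at the pooled rate $\sqrt{L/N}$ if and only if*
$$
M\lesssim\frac Ln\Big(\frac{n\log n}{s_\alpha+1}\Big)^{\nu+1}. \tag{3.1}
$$

**Remark 3.** The requirement $sM=o(n)$ behind (1.1) implies (3.1). In that range, the term $sM/N$ therefore disappears from the squared error of the common component.

Outside that range the second term can dominate. Take $\nu=1$, $M=n$, $p=n^2$ and $s\asymp s_\alpha\asymp n^{1/4}$. The minimax rates for $\mathbf A^*$, $\mathbf b^*$ and $\boldsymbol\mu^*$ are then $n^{-3/8}$, $n^{-1/2}$ and $n^{-3/4}/\log n$. The pooled rate $n^{-7/8}\sqrt{\log n}$ is unattainable.

### 3.3 Variable Selection Consistency

Let $\varepsilon_*$ be the bound in Theorem 1. Select the coordinates with $|\widehat\mu_j|>\varepsilon_*$ and the rows with $M^{-1/2}\|\widehat{\mathbf A}_{j\cdot}\|>\varepsilon_*$. By (2.1), each of these quantities has error at most $\varepsilon_*$, which proves the following.

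**Corollary 2.** *Under the assumptions of Theorem 1, suppose every nonzero $|\mu_j^*|$ and $M^{-1/2}\|\mathbf A_{j\cdot}^*\|$ exceeds $2\varepsilon_*$. Then this rule recovers $S_\mu$ and $S_\alpha$ with probability at least $1-\delta$.*

This thresholded rule needs neither smoothing nor irrepresentability. When it applies, it can replace the exhaustive search (2.4), because the proof of Theorem 2 covers the true model. The rates of Theorem 2 are then attained in polynomial time.

## 4. Conclusions

The three components of a multitask SVM have different minimax rates. For the common component, heterogeneity costs an additional $\Delta_n$. This cost depends on the number of task-specific coefficients, and not on the total number of active features.

Some questions remain. Without a signal-strength condition, our refined estimator searches over supports. It also uses $s,s_\alpha,\nu,K$ and $\kappa$, and its constants are too large for direct practical use. The bounds leave a gap between $\log n$ and $\log N$ when $M$ is superpolynomial in $n$. Finally, we have not determined the separate rates for $\mathbf b^*$ when $M\ll L$, or for $\mathbf A^*$ when $s_\alpha M\ll L$.

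## Supplementary Material

We use standard net arguments and the Hoeffding and Bernstein inequalities (Vershynin, 2018). In particular, a random vector $X$ in a $D$-dimensional Euclidean space satisfies
$$
P\big(\|X\|>C\|X\|_{\psi_2}\sqrt{D+x}\big)\le e^{-x}. \tag{S.1}
$$

### S1. Proof of Theorem 1

Put $c_1=c_0/K$, $\tau=9\Gamma\varepsilon^2/c_1$ and $\mathcal U=\{u:\Omega(u)+\varepsilon|u|_2\le\tau\}$. For $u\in\mathcal U$ we have $\|u_m\|\le\sqrt M\tau/\varepsilon$ and
$$
\|u_m\|_1\le\tau\max\Big\{\frac{\sqrt M}\varepsilon,\sqrt{\frac N\ell},\sqrt{\frac{MN}{M+\ell}}\Big\}\le\sqrt{3Ms}\,\frac\tau\varepsilon.
$$
So Condition 3 applies to every feasible $u\in\mathcal U$.

Let $Z$ be the supremum over $\mathcal U$ of the absolute value of the centered empirical excess loss. Let $G_m=n^{-1}\sum_i\sigma_{mi}z_{mi}$, with independent random signs $\sigma_{mi}$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
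$$
EF(Z)\le EF\big(4\sup_{u\in\mathcal U}|\langle G,u\rangle|\big)
$$
for every convex nondecreasing $F\geq0$.

Write $\bar G_j=M^{-1}\sum_mG_{mj}$ and $\widetilde G_j=(M^{-1}\sum_mG_{mj}^2)^{1/2}$. By Condition 1 and independence, $E\exp(N\bar G_j^2/C)\le2$ and $E\exp(N\widetilde G_j^2/C)\le2^M$. Define
$$
V^2=\sum_{j=1}^p\Big(|\bar G_j|-C_1\sqrt{\ell/N}\Big)_+^2+\sum_{j=0}^p\Big(\widetilde G_j-C_1\sqrt{(M+\ell)/N}\Big)_+^2.
$$
For large $C_1=C_1(K)$, integrating the tails gives $EV^2\le pe^{-\ell}/(16N)\le\delta\varepsilon^2/16$.

By (2.1), Cauchy–Schwarz and $(M+\ell)/N\le\varepsilon^2$, every $u\in\mathcal U$ satisfies
$$
|\langle G,u\rangle|\le C_1\Omega(u)+(C_1\varepsilon+V)|u|_2\le(C_1+V/\varepsilon)\tau.
$$
Take $F(x)=(x-4C_1\tau)_+^2$ and $C_2=4C_1+1$. Markov's inequality gives $Z\le C_2\tau$ with probability at least $1-\delta$.

On this event, suppose $\widehat\theta-\theta^*\notin\mathcal U$. Shrink it to a point $u$ with $\Omega(u)+\varepsilon|u|_2=\tau$. By convexity, $\theta^*+u$ is feasible and its objective value is at most that of $\theta^*$. The part of $\Omega(u)$ on the true supports is at most $\sqrt2\varepsilon|u|_2$, so
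$$
\Omega(\theta^*)-\Omega(\theta^*+u)\le3\varepsilon|u|_2-\Omega(u)=4\varepsilon|u|_2-\tau.
$$
Therefore $c_1|u|_2^2\le C_2\tau+\Gamma(4\varepsilon|u|_2-\tau)$. For $\Gamma\ge2C_2$ this forces $\tau\le8\Gamma\varepsilon^2/c_1$, a contradiction. Hence $|\widehat\theta-\theta^*|_2\le\tau/\varepsilon$. ∎

### S2. Auxiliary Lemmas

For one task, let $g(u)=-E[z\mathbf 1\{z^\top(\theta^*+u)<1\}]$. Define
$$
\bar u=\frac u{1+a^\top u},\qquad \psi_w(x)=\int_0^x(w-ta)f(t\mid w)\,dt.
$$

**Lemma 1.** *Assume Condition 4. For $\|u\|\le1/(2K)$ we have $g(u)=E\psi_w(w^\top\bar u)$. For unit $v$ and $1\le j\le\nu+1$,*
$$
\sup_x|v^\top\psi_w^{(j)}(x)|\le C(1+|v^\top w|)\mathcal E(w). \tag{S.2}
$$
*On this ball, the derivatives of $g$ up to order $\nu+1$ have multilinear operator norms at most $C$, and $Dg(0)=H$. For all $u$,*
$$
R(\theta^*+u)-R(\theta^*)\ge c\min(\|u\|^2,\|u\|).
$$

*Proof.* We have $1-z^\top(\theta^*+u)=(1+a^\top u)(\xi-w^\top\bar u)$, which is nonzero almost surely. So $g$ is the gradient of the risk on the ball, and $g(0)=0$. Subtracting $g(0)$ from $g(u)$ and conditioning on $w$ gives the formula.

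The identity $\psi_w^{(j+1)}(t)=(w-ta)f^{(j)}-jaf^{(j-1)}$ gives (S.2). Since $\|w\|_{\psi_2}\le C$, Hölder's inequality justifies differentiating under the expectation and bounds the derivatives. Taylor's theorem gives quadratic growth on a ball of constant radius, and convexity gives linear growth outside it. ∎

**Lemma 2.** *Under the assumptions of Theorem 2, with probability at least $1-(pN)^{-1}$,*
$$
\max_m\|\widetilde\theta_m-\theta_m^*\|\le C\rho^2,\qquad \max_m\max_{|I|\le2s+1}\|(\widehat H_m-H_m)_{II}\|\le C\rho.
$$

*Proof.* Note that $s\log(pN)/n\le\rho^4$. The first bound follows from Lemma 1, Theorem 1 for one task, and a union bound.

Condition on $u=\widetilde\theta_m-\theta_m^*$. For unit $v$,
$$
E\,v^\top\widehat H_mv=E\frac1{2\rho}\int_{|t-w^\top\bar u|\le\rho/(1+a^\top u)}\{v^\top(w-ta)\}^2f(t\mid w)\,dt.
$$
The integrand differs from its value at zero by at most $C\{1+(v^\top w)^2\}\mathcal E(w)(|t|+t^2)$. So the expectation equals $v^\top H_mv+O(\rho)$.

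The summands of $v^\top\widehat H_mv$ have sub-exponential norm at most $C/\rho$. Over all $m$ and $I$, the $1/4$-nets of the unit spheres have at most $e^{Cs\log(pN)}$ points. Bernstein's inequality bounds all the deviations by $C\rho^{-1}\rho^2$. ∎

**Lemma 3.** *Let $\bar X_r$ be the mean of $r$ i.i.d. centered sub-Gaussian vectors. Suppose $r_l=kn_0/l$ is an integer for $k<l\le2k$.*

*(a) $\sum_lc_{kl}=1$ and $\sum_l|c_{kl}|\le9^k$.*

*(b) If $P$ is a polynomial of degree at most $k/2$, then $\sum_lc_{kl}EP(\bar X_{r_l})=P(0)$.*

*(c) Suppose the summands are scalar with $\psi_2$-norm at most $\tau$. If $Q(0)=0$ and $|Q'(x)|\le|x|^\nu$, then*
$$
\Big|\sum_lc_{kl}EQ(\bar X_{r_l})\Big|\le C\Big(\frac{\tau^2}{n_0}\Big)^{(\nu+1)/2}\big(k^{-(\nu+1)/2}+9^kn_0^{-1/12}\big).
$$

*Proof.* (a) We have $B_k(1)=1$, and $\sum_l|c_{kl}|\le\sum_j\binom{2k}j2^{2k-j}=9^k$.

(b) By (2.3), $1-B_k$ has a zero of order greater than $k/2$ at $1$. Differentiating $B_k(e^t)$ at $t=0$ gives $\sum_lc_{kl}l^j=0$ for $1\le j\le k/2$. The claim follows because $EP(\bar X_r)-P(0)$ is a polynomial in $1/r$ of degree at most $k/2$ with no constant term.

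(c) By scaling, take $\tau=1$. Let $\sigma^2$ be the variance of a summand and let $G$ be standard normal. Let $F_r$ and $F$ be the distribution functions of $\sqrt r\bar X_r$ and $\sigma G$.

The $L^1$ Berry–Esseen inequality (Goldstein, 2010) gives $\int|F_r-F|\le E|X_1|^3/(\sigma^2\sqrt r)$. The integral is also at most $2\sigma$, so it is at most $Cr^{-1/6}$. Sub-Gaussian tails give $\int x^{2\nu}|F_r-F|\le C$. By Cauchy–Schwarz, $\int|x|^\nu|F_r-F|\le Cr^{-1/12}$. Integration by parts then yields
$$
|EQ(\bar X_r)-EQ(\sigma G/\sqrt r)|\le Cr^{-(\nu+1)/2-1/12}.
$$
With (a), this accounts for the second term of the bound.

Let $\mathcal K=\sum_lc_{kl}\varphi_l$, where $\varphi_l$ is the $N(0,l)$ density. Then
$$
\sum_lc_{kl}EQ(\sigma G/\sqrt{r_l})=\int Q\big(\sigma x/\sqrt{kn_0}\big)\mathcal K(x)\,dx.
$$
It remains to show that $\int|x|^{\nu+1}|\mathcal K|\le C$ uniformly in $k$.

The Fourier transform of $\mathcal K$ is $B_k(e^{-\omega^2/2})$. The finite-difference formula for derivatives of Bernstein polynomials gives $\sup_{[0,1]}|B_k^{(j)}|\le\sup|\chi^{(j)}|$. Also $B_k(0)=0$. So the transform and its first $\nu+2$ derivatives are bounded in $L^2$, uniformly in $k$. Plancherel's identity gives $\int(1+x^{2\nu+4})\mathcal K^2\le C$, and Cauchy–Schwarz finishes the proof. ∎

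### S3. Proof of Theorem 2

Condition on folds $-1$ and $0$, on the event of Lemma 2. Let $T^*=(\{0\}\cup S_\mu\cup S_\alpha,\{0\}\cup S_\alpha)$. Fix a model $T=(I,J)$ of the form $T'\vee T^*$ with $T'\in\mathcal T$. Then $|I|\le2s+1$, $|J|\le2d$, $\Pi\theta^*=\theta^*$ and $\|W_m\|\le2K$. The operator $\Pi$ has norm at most $2$ in every $|\cdot|_r$.

For $u\in\mathbb R^I$ define
$$
\Psi_m(u)=\chi\big(1-\|u\|/(4\rho)\big)\{u-W_mg_m(u)\}.
$$
For arrays define $\Phi(u)=\Pi(\Psi_m(u_m))_m$, and let $\Phi^j$ be its $j$th iterate. The cutoff equals one for $\|u\|\le\rho$ and zero for $\|u\|\geq2\rho$. Lemmas 1 and 2 give $\Psi_m(0)=0$ and, everywhere,
$$
\|\Psi_m\|\le C\rho^2,\qquad\|D\Psi_m\|\le C\rho,\qquad\|D^2\Psi_m\|\le C. \tag{S.3}
$$
Put $\eta^2=d/n+s/N$. Then $\eta\le C\rho^2$. The choice of $k_q$ gives
$$
9^{k_q}\big(\sqrt\rho+n^{-1/12}\big)\le Cn^{-c}. \tag{S.4}
$$

The next lemma controls the effect of the noise from one Newton step.

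**Lemma 4.** *Let $Y_m$ be the mean of $r\in[n_0/2,n_0]$ i.i.d. centered vectors in $\mathbb R^I$ with $\psi_2$-norm at most $C$. Suppose these vectors are independent over $m$, with laws not depending on $r$. Fix $x$ with $|x|_\infty\le C\rho^2$ and $1\le j\le q$. Put $\zeta=\Pi Y$ and $U_r=\Phi^j(x+\zeta)-\Phi^j(x)$.*

*(a) If $|v|_2\le1$, then $\|\langle v,U_r-EU_r\rangle\|_{\psi_2}\le C\rho/\sqrt N$.*

*(b) With $k=k_{q+1-j}$, $\ \big|\sum_lc_{kl}EU_{kn_0/l}\big|_2\le C(\eta^2/\log n)^{(\nu+1)/2}$.*

*Proof.* (a) Perturb $Y_m$ in a direction $X$, and let $\pi_{m'}=\mathbf 1\{m'=m\}+1/M$. If the blocks of an array are bounded by $\pi_{m'}$, those of its image under $\Pi$ are bounded by $3\pi_{m'}$. Also $\pi_{m'}^2\le2\pi_{m'}$. By (S.3) and the chain rule, the first two directional derivatives of $U_r$ have blocks bounded by $C\rho\|X\|\pi_{m'}$ and $C\|X\|^2\pi_{m'}$. With $\omega_m=1+\|v_m\|$, those of $\langle v,U_r\rangle$ are therefore bounded by
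$$
C\rho\|X\|\omega_m/M\quad\text{and}\quad C\|X\|^2\omega_m/M.
$$

Reveal the $Mr$ summands one at a time. Let $X$ now be the current summand divided by $r$, and suppose it belongs to task $m$. The martingale difference is $F(X)-EF(X)$, where $F$ depends on the past and obeys the same derivative bounds. Hence
$$
|F(X)-F(0)-\nabla F(0)^\top X|\le\frac{C\omega_m}M\min(\|X\|^2,\rho\|X\|).
$$
By (S.1), $\|X\|\le C(\sqrt s+Z)/n$ for some $Z\ge0$ with $\|Z\|_{\psi_2}\le C$. Treating $Z\le\sqrt s$ and $Z>\sqrt s$ separately bounds the minimum by $C(s/n^2+\rho Z/n)$.

Since $s/n\le\rho$, the martingale difference has conditional $\psi_2$-norm at most $C\rho\omega_m/N$. The squares of these bounds sum to at most $C\rho^2/N$. Multiplying conditional moment generating functions proves (a).

(b) For every fixed $i$, $E\|\zeta_m\|^i\le C_i\eta^i$. By (S.1), $|\zeta|_\infty$ has bounded moments and $P(|\zeta|_\infty>\rho/2)\le e^{-c\sqrt n}$. All approximating functions below are bounded by $C(1+|\zeta|_\infty)^C$. So the event $|\zeta|_\infty>\rho/2$ contributes at most $C9^ke^{-c\sqrt n}$, and it suffices to bound approximation errors on its complement.

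*Case $j\ge2$.* Let $\delta_i=\Phi^i(x+\zeta)-\Phi^i(x)$. Let $\mathsf T_i$ be the degree-$\nu$ Taylor polynomial at zero of
$$
y\mapsto\Phi(\Phi^{i-1}(x)+y)-\Phi^i(x).
$$
Put $P_0(\zeta)=\zeta$ and $P_i=\mathsf T_i\circ P_{i-1}$. On $\{|y|_\infty\le\rho\}$, both $\Phi$ and $\mathsf T_i$ vanish at zero and are $C\rho$-Lipschitz in every array norm $|\cdot|_r$. Therefore
$$
|\delta_i-P_i(\zeta)|_2\le C|\delta_{i-1}|_{2\nu+2}^{\nu+1}+C\rho|\delta_{i-1}-P_{i-1}(\zeta)|_2.
$$
For $j\ge2$, induction gives $|U_r-P_j(\zeta)|_2\le C\rho|\zeta|_{2\nu+2}^{\nu+1}$.

The array $\zeta$ is a mean of $r$ i.i.d. centered arrays. The polynomial $P_j$ vanishes at zero and has degree at most $\nu^q=k/2$, so Lemma 3(b) removes it. Since $k$ is constant in this case, what remains is at most $C\rho\eta^{\nu+1}$.

*Case $j=1$.* Fix $m$, and let $\mathsf J$ be the Jacobian of $u\mapsto\bar u$ at $x_m$. Let $Q_w$ be the remainder in the degree-$\nu$ Taylor expansion of $\psi_w$ at $w^\top\bar x_m$. By (S.2), for unit $v$,
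$$
|v^\top Q_w'(t)|\le C(1+|v^\top w|)\mathcal E(w)|t|^\nu.
$$
The map $u\mapsto\bar u$ has bounded derivatives of every fixed order near zero, and $\overline{x_m+\zeta_m}-\bar x_m=\mathsf J\zeta_m+O(\|\zeta_m\|^2)$. Lemma 1 thus gives
$$
g_m(x_m+\zeta_m)-g_m(x_m)=P(\zeta_m)+E_wQ_w(w^\top\mathsf J\zeta_m)+O(\|\zeta_m\|^{\nu+2}).
$$
Here $P$ is a polynomial of degree at most $\nu+1$ with $P(0)=0$, and $E_w$ integrates over an independent $w$. Lemma 3(b) removes $P$ and the linear term of $\Psi_m$. The last term contributes at most $C9^k\eta^{\nu+2}$.

For the middle term, fix $w$ and put $\widetilde w=\mathsf J^\top w$. Then $\widetilde w^\top\zeta_m$ is a mean of $r$ i.i.d. centered variables with $\psi_2$-norm at most
$$
\tau(w)=C\big(\|\widetilde w_J\|+M^{-1/2}\|\widetilde w_I\|\big).
$$
For every fixed $i$, $E_w\tau(w)^i\le C_i(n\eta^2)^{i/2}$. Apply Lemma 3(c) for each $w$, then Hölder's inequality and (S.4). The middle term contributes at most $C(\eta^2/k)^{(\nu+1)/2}$, uniformly in $v$ and $m$. Since $k\asymp\log n$ and $W_m,\Pi$ are bounded, (b) follows. ∎

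**Decomposition of the error.** Let $[\cdot]$ be either seminorm. Put $D=L_\delta$ for $[\cdot]_\mu$ and $D=L_\delta+M$ for $[\cdot]_b$. On arrays supported in $I$, $[u]$ is the supremum of $\langle v,u\rangle$ over the $|\cdot|_2$-unit ball of a subspace of dimension at most $3D$.

Call an event *typical* if it fails with probability at most $n^{-1}e^{-3L_\delta}$. There are $O(\log n)$ paths, and we use a bounded number of typical events for each.

Along a path, write $u^t=\theta^t-\theta^*$ and
$$
\zeta^t=-\Pi\big(W_m\{\widehat g_m^{\,t}(\theta_m^{t-1})-g_m(u_m^{t-1})\}\big)_m.
$$
Given the earlier folds, $\zeta^t$ has the form required in Lemma 4. By (S.1), typically $|\zeta^t|_\infty\le C\rho^2$. Induction then gives $|u^t|_\infty\le C\rho^2$ and $u^t=x^t+\zeta^t$, where $x^t=\Phi(u^{t-1})$. Telescoping yields
$$
u^{q+1}=\Phi^{q+1}(u^0)+\sum_{t=1}^q\big\{\Phi^{q+1-t}(x^t+\zeta^t)-\Phi^{q+1-t}(x^t)\big\}+\zeta^{q+1}. \tag{S.5}
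$$
We sum (S.5) over paths with the jackknife weights.

**The initial term.** This does not depend on the path. By (S.3), its norm is at most $C\rho^q\le Cn^{-(\nu+1)}\le C\Delta_n$.

**The middle terms.** Term $t$ depends only on $l_1,\dots,l_t$, so the later weights sum to one. The weights for $l_1,\dots,l_{t-1}$ have bounded absolute sum, because $k_1,\dots,k_{q-1}$ are constants. By (S.3), Lemma 4 applies conditionally on the folds before $t$.

By Lemma 4(a), (S.1) and (S.4), the centered parts typically contribute at most
$$
C9^{k_q}\rho\sqrt{(D+\log n)/N}\le C\sqrt{D/N}.
$$
By Lemma 4(b), the conditional means contribute at most $C(\eta^2/\log n)^{(\nu+1)/2}\le C(\Delta_n+\sqrt{s/N})$.

**The last term.** Let $\zeta^\circ=-\Pi(W_m\widehat g_m^{\,q+1}(\theta_m^*))_m$, which does not depend on the path. By (S.1), $[\zeta^\circ]\le C\sqrt{D/N}$ except with probability $e^{-3L_\delta}/4$.

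Condition on $u^q$, with $|u^q|_\infty\le C\rho^2$. In task $m$, the indicators defining $\zeta^{q+1}$ and $\zeta^\circ$ differ with probability at most $E\{\mathcal E(w)|w^\top\bar u_m^q|\}\le C\rho^2$. By Cauchy–Schwarz, any unit linear form $X$ of one centered summand of the difference satisfies $E|X|^i\le i!\,C^i\rho$ for $i\ge2$. We claim that, typically,
$$
[\zeta^{q+1}-\zeta^\circ]\le C\sqrt{\rho(D+\log n)/N}. \tag{S.6}
$$
Neither seminorm is changed by $\Pi$. For $[\cdot]_\mu$, (S.6) follows from Bernstein's inequality and a net, since $L_\delta+\log n\le C\rho N$.

For $[\cdot]_b$, let $X_m$ be the intercept coordinate of the difference in task $m$. Bernstein's inequality gives $P(|X_m|>x)\le2e^{-cnx^2/\rho}$ for $x\le\rho$. So typically $\max_m|X_m|\le\rho$, and
$$
E\exp\big(cnX_m^2\mathbf 1\{|X_m|\le\rho\}/\rho\big)\le2.
$$
Independence over $m$ and Markov's inequality give (S.6). By (S.4), the weighted sum of the bounds (S.6) is at most $C\sqrt{D/N}$.

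**Selection.** We have shown that
$$
[\check\theta_T-\theta^*]\le\epsilon_0:=C(\sqrt{D/N}+\Delta_n)
$$
for both seminorms, except with probability $e^{-3L_\delta}$. Since $|\mathcal T|\le2^s(ep/s)^s\le e^{2L}$, this holds for all $T'\vee T^*$ simultaneously, except with probability $\delta$.

On that event the criterion in (2.4) is at most $2\epsilon_0$ at $T^*$, and hence at $\widehat T$. Therefore
$$
[\check\theta_{\widehat T}-\theta^*]\le[\check\theta_{\widehat T}-\check\theta_{\widehat T\vee T^*}]+[\check\theta_{\widehat T\vee T^*}-\theta^*]\le3\epsilon_0.
$$
Adding the failure probability of Lemma 2 completes the proof. ∎

### S4. Proof of Theorem 3

**A family of tasks.** Any law of $z$ with $z_0\in\{-1,1\}$ defines a task, through $y=z_0$ and $x_j=z_0z_j$. Let $z_{-1}=(z_0,z_2,\dots,z_p)$ consist of independent uniform signs. Let $\varphi$ be the standard normal density and $\sigma_0=\sqrt{\pi/2}$. For $\iota\in\{-1,0,1\}$, small $h>0$ and $\|\vartheta\|\le1$, set
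$$
z_1=U-\vartheta^\top z_{-1},\qquad U=1+\sigma_0\epsilon,
$$
where $\epsilon$ is independent of $z_{-1}$ and has density $\varphi(x)\{1+\iota h^\nu\sin(x/h)\}$.

Let $F_\iota(t)=E[U\mathbf 1\{U<t\}]$. Then $F_0(1)=1/2-\sigma_0\varphi(0)=0$. Two integrations by parts give
$$
F_\iota(1)=\iota h^\nu\int_{-\infty}^0(1+\sigma_0x)\varphi(x)\sin(x/h)\,dx=-\iota\varphi(0)h^{\nu+1}+O(h^{\nu+2}).
$$
Since $F_\iota'\asymp1$ on $[1/2,2]$, the function $F_\iota$ has a root $t_\iota$ there. We have $t_0=1$ and $t_1-t_{-1}\asymp h^{\nu+1}$.

Define
$$
\theta_1^*=1/t_\iota,\qquad\theta_{-1}^*=\vartheta/t_\iota, \tag{S.7}
$$
where the subscripts denote coordinates. Then $z^\top\theta^*=U/t_\iota$, and the gradient of the risk is $-E[z\mathbf 1\{U<t_\iota\}]=0$. So (S.7) is the SVM target.

To check Condition 4, take $a=t_\iota\mathbf e_1$. Then $w_{-1}=z_{-1}$ and $w_1=t_\iota-\vartheta^\top z_{-1}$, so $w$ is independent of $\xi=1-U/t_\iota$. The first $\nu$ derivatives of $h^\nu\sin(x/h)$ are bounded by one. Moreover,
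$$
E(v^\top w)^2=t_\iota^2v_1^2+\|v_{-1}-v_1\vartheta\|^2\ge c\|v\|^2.
$$
Thus Condition 4 holds with a constant depending only on $\nu$.

**The square-root terms.** Take $\iota=0$. The model is then a Gaussian linear regression of $z_1$ on $z_{-1}$. The Kullback–Leibler divergence between arrays $\vartheta$ and $\vartheta'$ is at most $CN|\vartheta-\vartheta'|_2^2$. We use three Varshamov–Gilbert packings (Massart, 2007, Lemmas 4.7 and 4.10).

- For $\boldsymbol\mu$, take vectors common to all tasks, with $s-1$ nonzero slopes of size $c\sqrt{\log(ep/s)/N}$. The log-cardinality is of order $L$ and the separation of order $\sqrt{L/N}$.
- For $\mathbf b$, take intercepts $\pm c/\sqrt n$. The log-cardinality is of order $M$ and the separation of order $n^{-1/2}$.
- For $\mathbf A$, when $s_\alpha\geq1$, take entries $\pm c/\sqrt n$ in $s_\alpha$ rows, with opposite signs within each of $\lfloor M/2\rfloor$ pairs of tasks. The log-cardinality is of order $s_\alpha M$ and the separation of order $\sqrt{s_\alpha/n}$.

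All these arrays give members of $\mathcal P$. For small $c$, the divergences are at most half the log-cardinality. Birgé's inequality (Massart, 2007, Corollary 2.18) then bounds the worst-case probability of correct identification by $2e/(2e+1)<0.9$. This proves the three square-root lower bounds.

**Two close mixtures.** Take $h^2=\gamma_1d/(n\log N)$. We choose a small constant $\gamma$ first, and then a small $\gamma_1$. Use the same $\iota=\pm1$ in all tasks. Independently for each task, draw
$$
\vartheta_m=\tfrac12\mathbf e_0+\sigma_0\beta_m,\qquad\beta_m\sim N(0,\gamma\,\mathrm{Id}_d/n_m),
$$
where $\beta_m$ is supported on the $d$ coordinates $\{0\}\cup\{2,\dots,d\}$. We have $\|\vartheta_m\|\le1$ except with probability $e^{-n_m}$. We show that the two resulting laws of the data are close.

Fix a task, and let $V\in\{-1,1\}^{n_m\times d}$ be its design on these coordinates. The other sign coordinates are uninformative. Given $V$, the data are equivalent to $Y=\epsilon-V\beta_m$. Put $\Sigma=\gamma VV^\top/n_m$. Since $d\le n_m$ and $\gamma$ is small, a net argument gives $\Sigma\preceq\mathrm{Id}$ except with probability $e^{-n_m}$. Fix such a $V$.

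Relative to $\iota=0$, the likelihood ratio of $Y$ is
$$
\mathcal L_\iota=E_0\Big[\prod_i\{1+\iota h^\nu\sin(\epsilon_i/h)\}\,\Big|\,Y\Big].
$$
Under $\iota=0$, the law of $\epsilon$ given $Y$ is Gaussian. Its mean is $\widehat\epsilon=(\mathrm{Id}+\Sigma)^{-1}Y$ and its covariance is $\Xi=\Sigma(\mathrm{Id}+\Sigma)^{-1}\succeq\Sigma/2$. Also $\operatorname{Cov}_0(\widehat\epsilon)=(\mathrm{Id}+\Sigma)^{-1}\succeq\mathrm{Id}/2$.

Expand the sines into complex exponentials. For $\omega\in\{-1,0,1\}^{n_m}$, let $|\omega|$ be the number of nonzero entries. Then
$$
\mathcal L_1-\mathcal L_{-1}=2\sum_{|\omega|\text{ odd}}\phi_\omega\,e^{-\omega^\top\Xi\omega/(2h^2)}e^{\mathrm i\omega^\top\widehat\epsilon/h},\qquad|\phi_\omega|\le(h/2)^{|\omega|}.
$$
The Gram matrix of these exponentials has entries at most $e^{-\|\omega-\omega'\|^2/(4h^2)}$. Its row sums, and hence its operator norm, are at most
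$$
\Big(\sum_{j\in\mathbb Z}e^{-j^2/(4h^2)}\Big)^{n_m}\le2,
$$
because $h^{-2}\ge(\log N)/\gamma_1$. With $\Lambda=n_mh^2$, it follows that
$$
E_0(\mathcal L_1-\mathcal L_{-1})^2\le8\sum_{|\omega|\text{ odd}}(h^2/4)^{|\omega|}\exp\{-\gamma\|V^\top\omega\|^2/(2\Lambda)\}.
$$
The columns of $V$ are independent. So the expectation of the right side over $V$ is at most
$$
8\sum_{j\text{ odd}}\frac{\Lambda^j}{j!}\,\pi_j^d,\qquad\pi_j=E\exp\{-\gamma S_j^2/(2\Lambda)\}, \tag{S.8}
$$
where $S_j$ is a sum of $j$ independent signs. Put $Q=d/\Lambda\ge(\log N)/(K\gamma_1)$. There are two cases.

If $\Lambda\le1$, we use $S_j^2\ge1$ for odd $j$. Then (S.8) is at most $8e^{1-\gamma Q/2}$.

If $\Lambda>1$, the Paley–Zygmund inequality gives $P(S_j^2\ge j/2)\ge1/12$. Hence $\pi_j\le\exp\{-c\min(j/\Lambda,1)\}$, with $c$ depending only on $\gamma$. Splitting the sum at $j=\Lambda$ bounds (S.8) by
$$
8\sum_{j\ge1}(\Lambda e^{-cQ})^j+8e^{\Lambda(1-cQ)}.
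$$

Since $\Lambda\le N$, both bounds are at most $N^{-4}$ when $\gamma_1$ is small. The total variation distance for one task is therefore at most $e^{-n_m}+N^{-2}$. The assumption $L+\log N\le cn$ makes the sum over tasks at most $0.02$. It also ensures that each prior gives $\mathcal P$ probability at least $0.99$.

**Conclusion.** By (S.7), $\mu_1^*=1/t_\iota$ under prior $\iota$. The two values differ by an amount of order $h^{\nu+1}\asymp\Delta_N$. Suppose an estimator had error below half this gap with probability above $0.9$ throughout $\mathcal P$. It would give a test between the mixtures whose two error probabilities sum to at most $0.22$. The total variation bound forces this sum to be at least $0.98$, a contradiction.

Under prior $\iota$, the average intercept is within $CN^{-1/2}$ of $1/(2t_\iota)$ with probability at least $0.99$. The error in this average is at most $M^{-1/2}\|\widehat{\mathbf b}-\mathbf b^*\|$. If $\Delta_N$ exceeds a large multiple of $N^{-1/2}$, the same testing argument gives the lower bound $c\Delta_N$ for the intercepts. Otherwise that bound follows from the bound $cn^{-1/2}$ already proved.

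Taking the larger of the two lower bounds for each of $\boldsymbol\mu$ and $\mathbf b$ completes the proof. ∎
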